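\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\s}{{\mathbf s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rare mistakes collapse a best-response matching mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Best-response mechanisms converge despite mistakes if the mistake probability $p$ is polynomially small in the parameters of the game and of the schedule (Ferraioli and Penna, 2012). One may hope that a larger $p$ harms only a small fraction of the players. We show that this fails in a basic matching mechanism: $n$ players compete for $n$ posts, each side has a common ranking of the other, and a uniformly random player updates at each step.

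Suppose that each update is replaced, with probability $p\le 1/2$, by a uniformly random choice. As $n\to\infty$, the long-run expected fraction of matched players is $1-o(1)$ if $pn^2\to0$. It is $1-e^{-p}+o(1)$ if $pn^2\to\infty$, which is what the random choices achieve by themselves. For $n^{-2}\ll p\ll 1/\log n$, the fraction tends to zero under every response rule whose mistake probability is always $\Theta(p)$, and under logit dynamics with $e^{-\beta}=p$. In this range, with uniform or logit mistakes, almost every player earns a vanishing fraction of the largest payoff by following the protocol, and almost all of it by deviating alone.
\end{abstract}

\section{Introduction}
Many distributed protocols consist of a single instruction: whenever it is your turn, play a best response to what the others are doing. Nisan et al.~\cite{NSVZ11} identified a class of games, the \emph{NBR-solvable games with clear outcome}, on which this instruction has two guarantees:
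\begin{itemize}
\item \emph{Convergence.} Play reaches the unique pure Nash equilibrium from every initial profile, as long as every player keeps getting turns.
\item \emph{Incentive compatibility.} No player gains in the long run by being the only one to disobey.
\end{itemize}
The class covers models of interdomain routing, congestion control, cost sharing and stable matching.

Ferraioli and Penna~\cite{FP} asked what remains of these guarantees when each update is wrong with probability at most $p$. They proved that convergence survives if $p$ is small enough. For an $n$-player game that is solved in $n$ elimination steps, with one random player updating at a time, their condition reads $p=O(1/(n^2\log n))$.

A condition of this kind is unavoidable if \emph{all} players must be at equilibrium simultaneously. However, the designer of a large system would be content with much less, for instance with most players being served at most times. This leads to our question:
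\begin{quote}
\emph{Can a larger mistake probability be tolerated if we ask only for an approximately good outcome and approximately good incentives?}
\end{quote}

\paragraph{Our contribution.}
The answer is no, and this can be seen without any adversarial choice of the schedule or of the mistakes. We consider the matching mechanism in which $n$ ranked players apply to $n$ ranked posts. At each step a uniformly random player applies to the best post to which no better player is applying. At equilibrium everybody is matched. We measure the outcome only by the number of matched players, regardless of who gets what. All asymptotics are for $n\to\infty$.
\begin{itemize}
\item \emph{Convergence.} If $pn^2\to0$, then in the long run the market is at equilibrium with probability $1-o(1)$ (Theorem~\ref{th:positive}). Our main result is that, just above this threshold, only $o(n)$ players are matched. For $n^{-2}\ll p\ll1/\log n$, this holds for \emph{every} rule whose mistake probability is always of order $p$, even if the mistakes depend on the whole history and are chosen in order to help (Theorem~\ref{th:general} and Corollary~\ref{cor:general}). It also holds for logit dynamics in the corresponding range of noise.

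For uniformly random mistakes we cover all $p\le1/2$ with $pn^2\to\infty$, including constant $p$. The stationary expected fraction of matched players is $1-e^{-p}+o(1)$ (Theorem~\ref{th:uniform}). The players whose last update was free of noise account for only $o(n)$ matches. In particular, for constant $p\in(0,1/2]$, the limiting fraction gets \emph{smaller} as the players become more reliable.

\item \emph{Incentive compatibility.} If $pn^2\to0$, a deviation gains at most a vanishing fraction of the largest payoff (Theorem~\ref{th:ic-positive}). For $n^{-2}\ll p\ll1/\log n$, with uniform or logit mistakes, almost every player can gain almost the whole of the largest payoff. It is enough for her to apply to one fixed post forever (Theorem~\ref{th:ic-negative}).
\end{itemize}
Thus, for this game and schedule, the bound on $p$ in~\cite{FP} can be improved by its logarithmic factor and no further. This remains true if convergence is weakened to matching one percent of the players.

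The cause is an avalanche of vacancies. A set of $m$ vacant posts takes $\Omega(m^2)$ best responses to fill. Until it is filled, every player who sits at a later post and best responds gives up that post. If a constant fraction of the later posts have a single applicant, this creates many more than $m$ new vacancies. The process continues until a linear number of posts are vacant, and best responses then need $\Omega(n^2)$ steps to repair the damage. We also show that, from any profile, a linear number of posts soon have at most one applicant, so that the market cannot become immune to the next avalanche.

\paragraph{Related work.}
The closest result is the lower bound in~\cite[Theorem~2]{FP}. It uses a specially built game, which can be realized as a routing instance, and a schedule with rounds of length $R=2^{n-1}$. It applies to $p$ of order $1/R$ and concerns the probability of the exact equilibrium. Our two positive results are simple refinements of arguments in that paper. The noise models come from Kandori et al.~\cite{KMR93}, Young~\cite{Young93} and Blume~\cite{Blume93}.

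Decentralized matching has mostly been studied through the dynamics of Roth and Vande Vate~\cite{RV90}, which satisfy one blocking pair at a time. Ackermann et al.~\cite{AGMRV11} proved exponential lower bounds for random versions of these dynamics, and polynomial upper bounds for correlated markets. Rudov~\cite{Rudov24} showed that, in suitable markets, a small perturbation of the unique stable matching leads to an exponentially long period of instability. Markets with common rankings are among those for which he proves polynomial convergence. Persistent mistakes in matching were studied by Jackson and Watts~\cite{JW02} and by Newton and Sawa~\cite{NS15}. They fix the market and let the noise vanish, and in this limit only stable matchings survive. We let the market grow and determine how fast the noise has to vanish.

The idea that one vacancy causes others appears in the vacancy chains of Blum et al.~\cite{BRR97}. Balcan et al.~\cite{BBM13} showed for other classes of games that small perturbations can lead best-response dynamics to states of high social cost. Finally, our Lemma~\ref{le:block} adapts the classical link between patience sorting and increasing subsequences, together with the first-moment bound on their length; see Hammersley~\cite{Ham72} and Aldous and Diaconis~\cite{AD99}.

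\section{Definitions}\label{sec:defs}
\paragraph{The game.}
There are $n\ge2$ players and $n$ posts, both numbered by $[n]=\{1,\dots,n\}$ from best to worst. In a profile $\s=(s_1,\dots,s_n)\in[n]^n$, player $i$ is an \emph{applicant} of post $s_i$.

\begin{definition}[common-ranking matching game]
A post $h$ is \emph{available} to player $i$ if no player $j<i$ applies to $h$. Player $i$ is \emph{matched} if $s_i$ is available to her. Her utility is $u_i(\s)=2n-s_i$ if she is matched, and $u_i(\s)=0$ otherwise.
\end{definition}

This is the applicants' side of an intern--hospital matching game of~\cite{NSVZ11}. The unique best response $b_i(\s)$ of player $i$ is the first post available to her. We write $M(\s)$ for the number of matched players, which equals the number of posts that have an applicant. A post with no applicant is \emph{vacant}, and $F(\s)$ denotes the first vacant post, with $F(\s)=n+1$ if there is none. A vacant post is available to everybody, so
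\begin{equation}\label{eq:F}
b_i(\s)\le F(\s)\qquad\text{for every player } i.
\end{equation}

\paragraph{Imperfect best-response dynamics.}
At each step one player is selected, uniformly at random and independently of the past, and she updates her application. We write $X_t$ for the profile after $t$ steps; $X_0$ is arbitrary. A \emph{mistake} is an update that is not the best response. As in~\cite{FP}, the \emph{total utility} of player $i$ is $\limsup_{t\to\infty}\E[u_i(X_t)]$.

\begin{definition}[response rules]
A response rule is \emph{$p$-imperfect} if, given any history and any selected player $i$, the probability of a mistake is at most $p$. For $0<q\le p\le1/2$, it is a \emph{$(q,p)$-rule} if, in addition, this probability is at least $q$ whenever $b_i(\s)+1$ is a post available to $i$ in the current profile $\s$.
\end{definition}

In particular, a rule whose mistake probability always lies in $[q,p]$ is a $(q,p)$-rule. Nothing is assumed about the post that a mistake leads to.

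\begin{example}[mistakes model]
With probability $p\in(0,1/2]$ the selected player chooses a uniformly random post, and otherwise she best responds. This is a $(p/2,p)$-rule.
\end{example}

\begin{example}[logit dynamics]\label{ex:logit}
The selected player $i$ chooses post $h$ with probability proportional to $e^{\beta u_i(h,\s_{-i})}$. For $\beta\ge2$ this is an $(e^{-\beta}/2,\,3e^{-\beta})$-rule. Indeed, relative to the best response, the other posts have total weight at most $\sum_{j\ge1}e^{-\beta j}+ne^{-\beta n}\le3e^{-\beta}$, and post $b_i(\s)+1$ has weight $e^{-\beta}$ when it is available.
\end{example}

In both examples $X_t$ is an ergodic Markov chain, and we denote its stationary distribution by $\pi$.

\paragraph{The known bound.}
A game is NBR-solvable if repeatedly removing strategies that are never a best response leaves a single profile. Our game is of this kind: once players $1,\dots,i-1$ are confined to posts $1,\dots,i-1$, player $i$ can discard every post except $i$. This takes $\ell=n$ elimination steps and leaves the equilibrium $\s^*=(1,\dots,n)$. When player $i$ does her elimination, no remaining profile pays her more than $\s^*$, so the game also has a clear outcome in the sense of~\cite{NSVZ11}. We recall the following result for comparison only.

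\begin{theorem}[{\cite[Theorem~4]{FP}}]\label{th:FP}
Consider a game that is NBR-solvable in $\ell$ elimination steps, and a fair schedule with round length $R$ that selects at most $\eta$ players per step. For every small $\delta>0$ there is $c>0$ such that, if $p\le c/(\eta R\ell\log\ell)$, then a $p$-imperfect best-response dynamics reaches the equilibrium within $O(R\ell\log\ell)$ steps with probability at least $1-\delta$.
\end{theorem}

Here fairness asks that each player be selected with at least a fixed positive probability in any $R$ consecutive steps. In our case $\eta=1$ and $R=\ell=n$, so the condition is $p\le c/(n^2\log n)$.

\paragraph{Clean and noisy steps.}
Every $p$-imperfect rule can be generated as follows. Each step is independently declared \emph{noisy} with probability $p$, and \emph{clean} otherwise. In a clean step the selected player best responds. In a noisy step, if the rule prescribes a mistake with probability $p'\le p$, she makes one with probability $p'/p$, distributed as the rule prescribes, and otherwise she best responds. In the mistakes model, a noisy step is simply a uniformly random choice of post.

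The \emph{script} is the sequence of selected players together with the labels clean or noisy. Its entries are independent and identically distributed, and its future is independent of the history. A post is \emph{hit} when it is chosen in a noisy step.

We use two standard Chernoff bounds (see~\cite{MU05}). If $B$ is binomial with mean $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr(B\le\mu/2)\le e^{-\mu/8},\qquad\text{and}\qquad \Pr(B\ge x)\le2^{-x}\ \text{ for } x\ge6\mu .
\end{equation}

\section{Convergence properties}
\subsection{Two negative results}
Our first theorem allows arbitrary mistakes. It is stated in terms of
\[
\Lambda=\min\{1,qn\}\cdot\min\{n,1/p\}.
\]

\begin{theorem}[arbitrary mistakes]\label{th:general}
For every $\eps\in(0,1/2]$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $(q,p)$-rule with $p\le c/\ln n$, every initial profile and every $t\ge2n^2$,
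\[
\Pr\bigl(F(X_t)>\eps n\bigr)\le4e^{-c\Lambda}
\qquad\text{and}\qquad
\E[M(X_t)]\le\bigl(2\eps+4e^{-c\Lambda}\bigr)\,n .
\]
\end{theorem}

Since $\min\{1,qn\}\ge(q/p)\min\{1,pn\}$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac qp\,\min\{pn^2,1/p\}.
\end{equation}
Together with Example~\ref{ex:logit}, this gives the following consequence.

\begin{cor}\label{cor:general}
If $pn^2\to\infty$, $p\ln n\to0$ and $q=\Omega(p)$, then every $(q,p)$-rule satisfies $\E[M(X_t)]=o(n)$, uniformly over initial profiles and times $t\ge2n^2$. This applies to logit dynamics whenever $\beta-\ln\ln n\to\infty$ and $2\ln n-\beta\to\infty$.
\end{cor}

For uniform mistakes the restriction $p\ln n\to0$ is not needed.

\begin{theorem}[uniform mistakes]\label{th:uniform}
In the mistakes model with $p=p(n)\le1/2$ and $pn^2\to\infty$,
\[
\E_\pi[M]=\bigl(1-e^{-p}+o(1)\bigr)\,n .
\]
Moreover, in the stationary process, the expected number of matched players whose last step was clean is $o(n)$.
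\end{theorem}

The two theorems rest on the same three lemmas.

\paragraph{The setting.}
Fix $\eps\in(0,1/2]$. Until the end of this subsection, constants depend only on $\eps$, and $n$ is sufficiently large in terms of $\eps$. Define the constants
\[
K=\lceil8/\eps\rceil,\qquad \sigma=(\eps/40)^{K+1},\qquad m_0=30\lceil800/\sigma\rceil,\qquad c_0=\min\{\sigma^2/4,\,1/m_0\},
\]
and let
\[
k=\lfloor\eps n\rfloor,\qquad L=\lceil\sigma n\rceil,\qquad w=\lfloor\eps n/16\rfloor .
\]
The lemmas hold in each of two cases:
\begin{itemize}
\item[(A)] an arbitrary $p$-imperfect rule with $p\le c_0/\ln n$;
\item[(U)] the mistakes model with $p\le1/2$.
\end{itemize}
Both cases are preserved by conditioning on a history. Hence the lemmas can be applied from any time, including a stopping time.

\paragraph{Many posts are easily vacated.}
Call a post \emph{light} if it has at most one applicant. Call a post $h$ \emph{loose} if it is vacant, or if it has exactly one applicant and at least one of $h-1$ and $h+1$ is a post available to her. Loose posts are light.

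\begin{lemma}\label{le:loose}
From any profile, with probability at least $1-1/n$, at least $3L$ posts in $[k]$ are loose after $w$ steps.
\end{lemma}

\begin{proof}
We first make the players' turns independent. Give each player two independent Poisson clocks on the time interval $[0,w/n]$: a clean clock of rate $1-p$ and a noisy clock of rate $p$. Let $\mathcal E$ be the event that there are exactly $w$ rings in total. Given $\mathcal E$, the rings in chronological order are distributed as a script of length $w$. By Stirling's formula, $\Pr(\mathcal E)\ge1/(e\sqrt w)\ge1/n$.

Fix the noisy rings, and fix a \emph{list} that assigns a post to each of them. Consider the process in which a player best responds at her clean rings and chooses the listed post at her noisy rings. In this process, the behavior of players $1,\dots,i$ is determined by the clean clocks of players $1,\dots,i$.

Consider the $\lfloor k/2\rfloor$ pairs $\{1,2\},\{3,4\},\dots$ contained in $[k]$. Call a pair \emph{small} if it initially has at most $K$ applicants in total. At most $n/K\le\eps n/8$ pairs are not small, so at least $3\eps n/8-1$ pairs are small. For a small pair $P$ that has applicants, let $a(P)$ be its best initial applicant, and define two indicators:
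\begin{itemize}
\item $Y_P=1$ if $a(P)$ has no ring, no post of $P$ is hit, and no player $j<a(P)$ chooses a post of $P$;
\item $Z_P=1$ if every other initial applicant of $P$ has a clean ring.
\end{itemize}
For a pair without applicants, let $Y_P=1$ if nobody chooses a post of $P$, and let $Z_P=1$.

If $Y_PZ_P=1$, then $P$ contains a loose post at the end. This is clear if $P$ had no applicants. Otherwise, $a(P)$ stays at her post $h$, and the other post of $P$ stays available to her. Nobody else chooses $h$, because $h$ is not hit, better players do not choose it, and it is not available to worse players. Finally, the other initial applicants of $h$ have all left.

Each ring can force $Y_P=0$ for at most two pairs: the pair where the ringing player started, and the pair containing the post she chooses. Hence, on $\mathcal E$, we have $\sum_PY_P\ge3\eps n/8-1-2w\ge\eps n/5$, where sums range over small pairs. Moreover,
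\[
z_P:=\E[Z_P]\ge\bigl(1-e^{-w/(2n)}\bigr)^K\ge(\eps/40)^K .
\]
Therefore $\sum_PY_Pz_P\ge8\sigma n$ on $\mathcal E$.

Now, without conditioning on $\mathcal E$, reveal the clean clocks of players $1,2,\dots,n$ in this order, and consider the Doob martingale of
\[
S=\sum_PY_P(Z_P-z_P).
\]
Pairs without applicants contribute zero. For any other pair, $Y_P$ is determined by the clocks of players up to $a(P)$, while $Z_P$ depends only on the clocks of the other initial applicants of $P$, who all come after $a(P)$. So the conditional expectation of the term of $P$ is zero until $a(P)$ has been revealed. Afterwards it changes only when another initial applicant of $P$ is revealed, and then by at most $1$. Each player starts in at most one pair. The martingale therefore starts at $0$ and has increments bounded by $1$, and Azuma's inequality gives $\Pr(S\le-\sigma n)\le e^{-\sigma^2n/2}$. Since $7\sigma n\ge3L$, for the fixed noisy rings and list we obtain
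\begin{equation}\label{eq:list}
\Pr\bigl(\mathcal E\text{ holds and fewer than $3L$ posts in $[k]$ are loose at the end}\bigr)\le e^{-\sigma^2n/2}.
\end{equation}

In case (U), the list is uniformly random and independent of the clean clocks. Averaging~\eqref{eq:list} and dividing by $\Pr(\mathcal E)$ bounds the failure probability by $ne^{-\sigma^2n/2}$.

In case (A), the list may depend on the history, so we take a union bound over all lists. Let $f=c_0n/\ln n$. Call a script of length $w$ \emph{bad} if it has at most $f$ noisy steps and some list leads to fewer than $3L$ loose posts in $[k]$. With at most $f$ noisy rings there are at most $n^f=e^{c_0n}$ lists. By~\eqref{eq:list}, the script is bad with probability at most $ne^{c_0n-\sigma^2n/2}\le ne^{-\sigma^2n/4}$. The expected number of noisy steps is $pw\le f/32$, so by~\eqref{eq:chernoff} there are more than $f$ of them with probability at most $2^{-f}$. In both cases the failure probability is below $1/n$.
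\end{proof}

A profile $\s$ is \emph{primed} if there are at least $L$ light posts $h$ with $F(\s)<h\le k$. The next observation is the only place where we need mistakes to occur.

\begin{obs}\label{obs:prime}
Suppose that the current profile has at least $3L$ loose posts in $[k]$ and is not primed. Under a $(q,p)$-rule, the next profile is primed with probability at least $\sigma q$.
\end{obs}

\begin{proof}
Let $h$ be one of the first $L$ loose posts. It is not vacant, since otherwise the profile would be primed. So it has a single applicant $a$. If $a$ is selected, she leaves $h$ with probability at least $q$. Indeed, if her best response is not $h$, she leaves with probability at least $1-p\ge q$. If it is $h$, then $h-1$ is not a post available to her, so $h+1$ is, and she makes a mistake with probability at least $q$.

When she leaves, $h$ becomes vacant and at least $2L-1\ge L$ of the later loose posts in $[k]$ remain light. One of these $L$ applicants is selected with probability $L/n\ge\sigma$.
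\end{proof}

\paragraph{Vacancies are filled slowly.}
A best response reaches a post only when all earlier posts are taken by better players. This forces an increasing subsequence in the schedule.

\begin{lemma}\label{le:block}
Let $m\ge1$ be an integer, and suppose that at least $2m$ posts in $[h]$ are vacant. Let $t\le m^2/30$, and assume also that $pt\le m/6$ in case \textup{(A)} and that $t\le n/6$ in case \textup{(U)}. Then, with probability at least $1-2^{1-m}$, we have $F\le h$ throughout the next $t$ steps.
\end{lemma}

\begin{proof}
Fix a set $W$ of $2m$ vacant posts in $[h]$. In case (A), the number of noisy steps is binomial with mean $pt\le m/6$. In case (U), the number of steps that hit $W$ is binomial with mean $2mpt/n\le m/6$. By~\eqref{eq:chernoff}, except with probability $2^{-m}$, there are posts $h_1<\dots<h_m$ in $W$ that are not hit during the $t$ steps.

Suppose that $h_m$ is chosen at some step $t_m\le t$, by a player $a_m$. This step is clean, so $h_{m-1}$ is not available to $a_m$. Hence some player $a_{m-1}<a_m$ chose $h_{m-1}$ at an earlier step $t_{m-1}$ of our interval, and this step is clean too. Continuing in this way, we find steps $t_1<\dots<t_m$ that select players $a_1<\dots<a_m$. The probability that the script contains any such subsequence is at most
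\[
\binom tm\frac1{m!}\le\left(\frac{e^2t}{m^2}\right)^m\le2^{-m}.
\]
Outside the two exceptional events, $h_m$ stays vacant.
\end{proof}

\paragraph{The avalanche.}
We now show that vacancies can multiply faster than they are filled.

\begin{lemma}\label{le:avalanche}
There are constants $\alpha,\gamma\in(0,1)$ such that, for every primed profile, there is an integer $T_0\in[n/400,n]$ with the following property. Starting from this profile, with probability at least $\alpha$, we have $F\le k$ throughout the next $T_0$ steps, and after these steps at least $\gamma n$ posts in $[k]$ are vacant.
\end{lemma}

\begin{proof}
We divide time into stages and the light posts into zones. In stage $j$, the vacancies in zone $j$ keep best responses away from zone $j+1$, which meanwhile acquires vacancies of its own.

\emph{Stages.} Let
\[
D=m_0\lceil\log_2n\rceil,\qquad m_j=2^jm_0,\qquad t_j=\frac{m_j\min\{m_j,D\}}{30}\qquad(j\ge0).
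\]
The $t_j$ are integers, and $2t_j\le t_{j+1}\le4t_j$. Let $J$ be the largest index with $t_J\le n/100$. Then $J\le\log_2n$, $t_J>n/400$, and $t_0+\dots+t_j\le2t_j\le n/50$ for all $j\le J$. In case (A) we have $pD\le2$, because $c_0\le1/m_0$. Thus in both cases Lemma~\ref{le:block} can be used with $m=m_j$ and $t=t_j$, for every $j\le J$.

\emph{Zones.} Let $h_0$ be the first vacant post of the primed profile. Among the light posts in $(h_0,k]$, choose sets $V_0,V_1,\dots,V_{J+1}$, each lying entirely before the next, with
\[
|V_0|=|V_{J+1}|=\lfloor L/3\rfloor,\qquad
|V_{j+1}|=\left\lceil\frac{1920\,n}{\min\{m_j,D\}}\right\rceil\quad(0\le j<J).
\]
There is room for them, since
\[
\sum_{j=1}^J|V_j|\le1920\,n\left(\frac2{m_0}+\frac JD\right)+J\le\frac{5760\,n}{m_0}+J\le0.24\,\sigma n+J\le\frac L3 .
\]
For $0\le j\le J$ put $\mu_j=t_j|V_{j+1}|/(4n)$. Then
\begin{equation}\label{eq:mu}
\mu_j\ge16m_j\quad(j<J),\qquad \mu_J\ge\frac{\sigma n}{6400},\qquad \mu_j\ge\frac{480\,t_j}{D}\quad(j\le J).
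\end{equation}

\emph{The first vacancies.} If $V_0$ already contains $2m_0$ vacant posts, we begin stage $0$ at once. Otherwise at least $\sigma n/4$ of its posts have exactly one applicant. With probability at least
\[
\binom{\lceil\sigma n/4\rceil}{2m_0}(2n)^{-2m_0}\ge\left(\frac{\sigma}{16m_0}\right)^{2m_0}=:2\alpha,
\]
the next $2m_0$ steps are clean and select applicants of $V_0$ in strictly decreasing order of index. Then $h_0$ is available to each of them in turn, so each moves to a post in $[h_0]$. After these steps, $2m_0$ posts of $V_0$ are vacant and the other zones are unchanged. Also, $F\le k$ has held throughout. We condition on these steps and then run stages $0,\dots,J$, where stage $j$ has $t_j$ steps. Let $T_0\in[n/400,n]$ be the total number of steps, including the preliminary ones.

\emph{Departures from a zone.} Say that a post of $V_{j+1}$ is \emph{released} if it was vacant in the primed profile, or if its applicant in that profile has a clean step in stage $j$. Let $C_j$ be the event that at least $\mu_j/4$ posts of $V_{j+1}$ are released and are not hit in stages $0,\dots,j$. We claim that
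\begin{equation}\label{eq:C}
\Pr(C_j)\ge1-2e^{-\mu_j/8}.
\end{equation}
As long as fewer than half of the posts of $V_{j+1}$ are released, each step of stage $j$ releases a new one with probability at least $|V_{j+1}|/(4n)$. So the number of released posts stochastically dominates $\min\{|V_{j+1}|/2,B\}$, where $B$ is binomial with mean $\mu_j\le|V_{j+1}|$. By~\eqref{eq:chernoff}, it is at least $\mu_j/2$ except with probability $e^{-\mu_j/8}$.

When this holds, let $W$ consist of the first $\lceil\mu_j/2\rceil$ released posts of $V_{j+1}$. This set is determined by the script. In case (U), given the script, the number of steps in stages $0,\dots,j$ that hit $W$ is binomial with mean at most $2t_j|W|/n\le\mu_j/50$. In case (A), the total number of noisy steps in these stages is binomial with mean at most $2pt_j\le4t_j/D\le\mu_j/120$, by~\eqref{eq:mu}. In either case, fewer than $\mu_j/4$ posts of $W$ are hit, except with probability $2^{-\mu_j/4}\le e^{-\mu_j/8}$. This proves~\eqref{eq:C}.

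\emph{Propagation.} Let $A_j$ be the event that at least $2m_j$ posts of $V_j$ are vacant when stage $j$ begins. Let $B_j$ be the event that $F\le\max V_j$ throughout stage $j$. We know that $A_0$ holds, and Lemma~\ref{le:block} gives $\Pr(A_j\setminus B_j)\le2^{1-m_j}$.

Suppose that $B_0,\dots,B_j$ hold. By~\eqref{eq:F}, no clean step in stages $0,\dots,j$ chooses a post of $V_{j+1}$. So every released post of $V_{j+1}$ that has not been hit is vacant at the end of stage $j$. If $C_j$ holds as well, there are at least $\mu_j/4$ such posts. For $j<J$ this implies $A_{j+1}$, since $\mu_j/4\ge2m_{j+1}$. For $j=J$ it gives at least $\gamma n$ vacant posts in $[k]$, where $\gamma=\sigma/25600$.

By induction, all the events $B_j$ and $C_j$ hold except with probability at most
\[
\sum_{j=0}^J\bigl(2^{1-m_j}+2e^{-\mu_j/8}\bigr)
\le\sum_{j\ge0}\bigl(2^{1-m_j}+2e^{-2m_j}\bigr)+2e^{-\sigma n/51200}\le\frac12 .
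\]
Taking the preliminary steps into account, the success probability is at least $\alpha$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:general})]
We take $c\le c_0$, so that we are in case (A). Let $N=\lceil1/q\rceil$, and consider a \emph{block} of
\[
\tau=w+N+n\le\frac{4n}{\min\{1,qn\}}
\]
consecutive steps. We claim that, whatever happened before the block, with probability at least $\alpha\sigma/2$ there is a time in it at which at least $\gamma n$ posts in $[k]$ are vacant.

Count time from the beginning of the block. Let $\theta$ be the first time, not before $w$, at which the profile is primed, and let $x=\Pr(\theta\le w+N)$. For $w\le r<w+N$, Lemma~\ref{le:loose}, applied from time $r-w$, and Observation~\ref{obs:prime} give
\[
\Pr(\theta=r+1)\ge\sigma q\,\bigl(\Pr(\theta>r)-1/n\bigr)\ge\sigma q\,(1-x-1/n).
\]
If $x<1-1/n$, summing over these $N\ge1/q$ values of $r$ gives $x\ge\sigma(1-x-1/n)$. In any case $x\ge\sigma/2$. The claim follows by applying Lemma~\ref{le:avalanche} at time $\theta$.

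Now let $m=\lfloor\gamma n/2\rfloor$ and $T=\lfloor\min\{m^2/30,\,m/(6p)\}\rfloor$. For a constant $c_1>0$ we have $c_1n\min\{n,1/p\}\le T\le n^2$, and so $T/\tau\ge c_1\Lambda/4$. Fix $t\ge n^2$. The interval $[t-T,t]$ contains $\lfloor T/\tau\rfloor$ disjoint blocks. By the claim, except with probability
\[
(1-\alpha\sigma/2)^{\lfloor T/\tau\rfloor}\le2e^{-\alpha\sigma c_1\Lambda/8},
\]
it contains a time at which at least $2m$ posts in $[k]$ are vacant. Lemma~\ref{le:block}, applied at the first such time, shows that $F(X_t)\le k$ except with a further probability $2^{1-m}$. Since $\Lambda\le n$, a sufficiently small $c$ gives
\begin{equation}\label{eq:first}
\Pr\bigl(F(X_t)>k\bigr)\le4e^{-c\Lambda}\qquad\text{for all }t\ge n^2 .
\end{equation}
This proves the first inequality.

For the second, let $t\ge2n^2$. Clearly $M(X_t)$ is at most $k$ plus the number of players who apply beyond post $k$. By~\eqref{eq:F}, player $i$ can do so only in one of three situations:
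\begin{enumerate}
\item She was not selected in the last $n^2$ steps. This has probability at most $e^{-n}$.
\item Her last step was noisy. This has probability at most $p$.
\item Her last step was some $r>t-n^2$ with $F(X_{r-1})>k$. The event that $r$ is her last step depends only on the selections in steps $r,\dots,t$, so it is independent of $X_{r-1}$. By~\eqref{eq:first}, this situation has probability at most $4e^{-c\Lambda}$.
\end{enumerate}
The theorem follows because $e^{-n}+p\le\eps$ for large $n$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:uniform})]
We first show that, for every fixed $\eps\in(0,1/2]$,
\begin{equation}\label{eq:stationary}
\pi(F>k)\to0 .
\end{equation}
For those $n$ with $p\le n^{-1/2}$, this follows from Theorem~\ref{th:general} by letting $t\to\infty$, since~\eqref{eq:Lambda} gives $\Lambda\ge\frac12\min\{pn^2,\sqrt n\}$.

For $p>n^{-1/2}$ we use case (U) and consider the stationary process. Let $U$ be the set of profiles that have $F>k$ and at least $3L$ loose posts in $[k]$. By Lemma~\ref{le:loose}, $\pi(F>k)\le\pi(U)+1/n$. Put $r=\lfloor n/400\rfloor$, and call a time $t$ an \emph{exit} if $X_t\in U$ and $F\le k$ at times $t+1,\dots,t+r$. No profile in $U$ is primed. So, by Observation~\ref{obs:prime} with $q=p/2$ and by Lemma~\ref{le:avalanche}, each time is an exit with probability at least $\pi(U)\,\alpha\sigma p/2$. On the other hand, among $r$ consecutive times there is at most one exit. Hence $\pi(U)\le2/(\alpha\sigma pr)=O(n^{-1/2})$, and~\eqref{eq:stationary} follows.

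Now run the stationary process from time $-\infty$ and inspect it at time $0$. Let $M'$ be the number of distinct posts applied to by players whose last step was noisy, and define $M''$ in the same way for players whose last step was clean. Then $M'\le M\le M'+M''$. For each player independently, the last step was noisy with probability $p$, and in that case her post is uniform. Therefore
\[
\E[M']=n\bigl(1-(1-p/n)^n\bigr)=\bigl(1-e^{-p}+o(1)\bigr)\,n .
\]
The argument used for the third situation in the previous proof gives $\E[M'']\le k+n\,\pi(F>k)$. Since $\eps$ is arbitrary, \eqref{eq:stationary} implies $\E[M'']=o(n)$. Both assertions follow.
\end{proof}

\begin{remark}[a single mistake]
Suppose that, at the equilibrium, player $1$ makes one mistake, and that nobody ever errs again. The resulting profile is primed. Lemmas~\ref{le:block} and~\ref{le:avalanche} apply with $p=0$. They show that, with probability at least $\alpha/2$, we have $F\le k$ for the next $\Omega(n^2)$ steps. With high probability everybody is selected in the first $2n\ln n$ of these steps. For the rest of the period at most $\eps n$ players are then matched.
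\end{remark}

\begin{remark}[the schedule]
Noise alone does not cause the collapse. If players are instead selected cyclically in the order $1,\dots,n$, everyone who best responds in a round is matched at its end. So at least $(1-p)n$ players are matched at that moment, in expectation. To use this schedule, however, the protocol must know the ranking of the players and must be able to coordinate their turns.
\end{remark}

\subsection{A positive result}
The condition $pn^2\to\infty$ in the results above is of the right order. The following refinement of Theorem~\ref{th:FP} for our game removes its logarithmic factor.

\begin{theorem}\label{th:positive}
For every $p$-imperfect rule, every initial profile and every $t\ge1$,
\[
\Pr(X_t=\s^*)\ge1-pn^2-n^2/t .
\]
\end{theorem}

\begin{proof}
Extend the script to non-positive times by independent draws. Let $r_n\le t$ be the last step up to time $t$ that selects player $n$. For $i=n-1,\dots,1$, let $r_i$ be the last step before $r_{i+1}$ that selects player $i$. The length $S=t-r_1+1$ is a sum of $n$ geometric variables of mean $n$. Hence $\Pr(S>t)\le n^2/t$. The labels of the steps are independent of the selections, so $[r_1,t]$ contains a noisy step with probability at most $p\,\E[S]=pn^2$.

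If neither event occurs, induction on $i$ shows that player $i$ applies to post $i$ from step $r_i$ until time $t$.
\end{proof}

For logit dynamics, this shows that $\pi(\s^*)\to1$ when $\beta-2\ln n\to\infty$. Together with Corollary~\ref{cor:general}, it locates the transition at $\beta=2\ln n+O(1)$.

\section{Incentive compatibility property}
In~\cite[Theorem~8]{FP}, incentive compatibility is derived from the bound on $p$ in Theorem~\ref{th:FP} together with a condition on the payoffs. We impose no such condition and instead measure how much total utility a deviation can gain. All payoffs lie between $0$ and $2n$, so $2n$ is a trivial upper bound on the gain.

\subsection{A negative result}
When the market collapses under uniform or logit mistakes, the trivial bound is asymptotically attained.

\begin{theorem}\label{th:ic-negative}
Consider either the mistakes model with $p\to0$ and $pn^2\to\infty$, or logit dynamics with $\beta-\ln\ln n\to\infty$ and $2\ln n-\beta\to\infty$. If everybody follows the rule, then all but $o(n)$ players have total utility $o(n)$. On the other hand, there is a post $h$ such that any player who always applies to $h$, while the others follow the rule, has total utility $(2-o(1))\,n$.
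\end{theorem}

\begin{proof}
Let $\delta=\E_\pi[M]/n$. By Theorem~\ref{th:uniform} or Corollary~\ref{cor:general}, $\delta\to0$. Counting matches by players and by posts gives
\[
\sum_{i=1}^n\pi(\text{player $i$ is matched})=\sum_{h=1}^n\pi(\text{post $h$ is not vacant})=\delta n .
\]
By the first sum, all but $\sqrt\delta\,n$ players are matched with probability at most $\sqrt\delta$. These players have total utility at most $2\sqrt\delta\,n$. By the second sum, some post $h\le\lceil\sqrt\delta\,n\rceil$ is vacant with probability at least $1-\sqrt\delta$.

Let player $i$ apply to $h$ whenever she is selected. Under both rules, the choice of a player depends only on the applications of better players. So the deviation does not change the law of the trajectory of players $1,\dots,i-1$. As $t\to\infty$, the probability that $h$ is available to $i$ therefore converges to a limit that is at least $1-\sqrt\delta$. Her total utility is at least $(1-\sqrt\delta)(2n-h)=(2-o(1))\,n$.
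\end{proof}

Even player $n$, who receives the worst post at equilibrium, can thus hold one of the best $o(n)$ posts almost all the time.

\subsection{A positive result}
Below the threshold, the gain from a deviation is negligible. As in the proof of~\cite[Theorem~8]{FP}, the reason is that a player cannot disturb the elimination steps that precede her own.

\begin{theorem}\label{th:ic-positive}
Under any $p$-imperfect rule, a unilateral deviation increases the total utility of a player by at most $2n\cdot pn^2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:positive}, following the rule gives player $i$ total utility at least $(2n-i)(1-pn^2)$. If she deviates, the induction in the proof of that theorem still applies to players $1,\dots,i-1$. With probability at least $1-pn^2-n^2/t$, they occupy posts $1,\dots,i-1$ at time $t$, and then her payoff is at most $2n-i$. Otherwise it is at most $2n$. Her total utility is therefore at most $2n-i+i\,pn^2$. The two bounds differ by $2n\cdot pn^2$.
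\end{proof}

\section{Conclusions}
For the common-ranking matching game under the uniform schedule, exact and approximate guarantees have the same noise threshold, $p=\Theta(n^{-2})$. Well below it, the market is at equilibrium with high probability and deviations gain little (Theorems~\ref{th:positive} and~\ref{th:ic-positive}). For $n^{-2}\ll p\ll1/\log n$, almost nobody is matched under any rule that errs with probability $\Theta(p)$ (Corollary~\ref{cor:general}). With uniform or logit mistakes, the incentive to deviate is then asymptotically as large as possible (Theorem~\ref{th:ic-negative}). Hence no result for the whole class of best-response mechanisms can keep a constant fraction of the equilibrium welfare under the sole assumption that $p$ is below some absolute constant.

Our results are asymptotic. The constant $1/c$ that we obtain in Theorem~\ref{th:general} is roughly doubly exponential in $1/\eps$, so the proof gives only a very slow decay of the matched fraction. We have not determined the true rate, nor the limiting fraction when $pn^2$ tends to a positive constant. We also do not know whether the restriction $p\le c/\ln n$ is needed for arbitrary mistakes. In particular, logit dynamics with constant $\beta$ is not covered.

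\begin{thebibliography}{99}

\bibitem{AGMRV11}
H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking.
Uncoordinated two-sided matching markets.
\emph{SIAM Journal on Computing}, 40(1):92--106, 2011.

\bibitem{AD99}
D.~Aldous and P.~Diaconis.
Longest increasing subsequences: from patience sorting to the Baik--Deift--Johansson theorem.
\emph{Bulletin of the American Mathematical Society}, 36(4):413--432, 1999.

\bibitem{BBM13}
M.-F. Balcan, A.~Blum, and Y.~Mansour.
The price of uncertainty.
\emph{ACM Transactions on Economics and Computation}, 1(3), 2013.

\bibitem{BRR97}
Y.~Blum, A.~E. Roth, and U.~G. Rothblum.
Vacancy chains and equilibration in senior-level labor markets.
\emph{Journal of Economic Theory}, 76(2):362--411, 1997.

\bibitem{Blume93}
L.~E. Blume.
The statistical mechanics of strategic interaction.
\emph{Games and Economic Behavior}, 5(3):387--424, 1993.

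\bibitem{FP}
D.~Ferraioli and P.~Penna.
Imperfect best-response mechanisms.
arXiv:1208.0699, 2012.

\bibitem{Ham72}
J.~M. Hammersley.
A few seedlings of research.
In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 345--394, 1972.

\bibitem{JW02}
M.~O. Jackson and A.~Watts.
The evolution of social and economic networks.
\emph{Journal of Economic Theory}, 106(2):265--295, 2002.

\bibitem{KMR93}
M.~Kandori, G.~J. Mailath, and R.~Rob.
Learning, mutation, and long run equilibria in games.
\emph{Econometrica}, 61(1):29--56, 1993.

\bibitem{MU05}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{NS15}
J.~Newton and R.~Sawa.
A one-shot deviation principle for stability in matching problems.
\emph{Journal of Economic Theory}, 157:1--27, 2015.

\bibitem{NSVZ11}
N.~Nisan, M.~Schapira, G.~Valiant, and A.~Zohar.
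Best-response mechanisms.
In \emph{Innovations in Computer Science (ICS)}, pages 155--165, 2011.

\bibitem{RV90}
A.~E. Roth and J.~H. Vande~Vate.
Random paths to stability in two-sided matching.
\emph{Econometrica}, 58(6):1475--1480, 1990.

\bibitem{Rudov24}
K.~Rudov.
Fragile stable matchings.
arXiv:2403.12183, 2024.

\bibitem{Young93}
H.~P. Young.
The evolution of conventions.
\emph{Econometrica}, 61(1):57--84, 1993.

\end{thebibliography}

\end{document}
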